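\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exa}[theo]{Example}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{{\mathbb F}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{Step~#1:}\ }

\begin{document}
\title{A Short Proof of the Local Irreducibility Theorem\\ for Tail-Biting Trellises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Gluesing-Luerssen and Forney.
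The theorem concerns a linear tail-biting trellis of length~$m$ that is trim, proper, observable and
controllable, and a number~$t$ below the minimum span lengths of both the code and its dual.
It says that the trellis is irreducible on all intervals of length~$t$ exactly when all its fragments of
length $m-t$ are observable and controllable, and it supplies simultaneous reductions of the trellis and
its dual otherwise.
We obtain these reductions from one explicit formula, which changes at most two constraint codes, followed
by a single trimming.
No state space is ever enlarged, and only elementary linear algebra is used.
\end{abstract}

\section{Introduction}\label{S-Intro}
The cost of decoding on a trellis depends on the sizes of its state spaces and constraint codes.
Among the conventional trellises of a linear block code there is, up to isomorphism, a single smallest one;
see the survey~\cite{Va98}.
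Tail-biting trellises can be much smaller~\cite{CFV99}, but a code may have several incomparable minimal ones.
Koetter and Vardy~\cite{KoVa03} located the minimal trellises within a class of product trellises, and the
structure of such products was analyzed further in~\cite{GLW11,CoBo15,Fo15}.

A different line of work asks whether a given trellis can be improved by altering only a part of it.
Forney and Gluesing-Luerssen~\cite{FGL13} showed that this is possible unless the trellis is trim, proper,
observable and controllable (TPOC).
They treated alterations of two consecutive constraint codes in~\cite{GLF12a}, and of~$t$ consecutive
constraint codes in~\cite{GLF12}.
The main result of the latter paper \cite[Thm.~7.4]{GLF12} applies to a TPOC trellis of length~$m$ when
$t>1$ and neither the code nor its dual has a nonzero word supported in an interval of length~$t$.
It characterizes irreducibility on intervals of length~$t$ by the observability and controllability of the
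fragments of length $m-t$, and it describes the reductions that exist in the reducible case.
Its proof constructs these reductions by enlarging all state spaces inside an interval and then trimming
them back one after another.
The opposite implication rests on the minimal realization theory for cycle-free graphs.
Fragments were later studied on general graphs~\cite{Fo14}, but we know of no other proof of this theorem.

In this paper we prove the full theorem, including its assertions on strict, conservative and dual reductions,
by a shorter argument.
The main point is that the interior of the interval can be left alone.
Suppose that a path with zero symbols outside the interval cannot be closed up inside it.
Then a linear functional separates its pair of end states from all pairs that can be joined inside.
The path and the functional define a linear map at each of the two ends of the interval, and inserting these
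maps into the trellis does not change the code.
One of the two maps is singular, and so a state space can be trimmed.
For the opposite implication we construct the required isomorphism directly.

Section~\ref{S-Basics} contains the definitions, together with proofs of the few standard facts that we need.
The two main steps are carried out in Section~\ref{S-Red} and combined in Section~\ref{S-Main}.
In Section~\ref{S-Comp} we compare the argument with the original one and identify the ideas that are taken
from earlier work.

\section{Trellises, Duality, and Reducibility}\label{S-Basics}
In this section we fix the terminology, which follows~\cite{GLF12}.
All vector spaces are finite-dimensional over a field~$\F$, and $\hat{V}$ is the space of linear functionals
on~$V$.

A (linear tail-biting) \emph{trellis}~$\cR$ of length $m\geq2$ has symbol spaces~$\cA_i$, state spaces~$\cS_i$
and linear \emph{constraint codes} $\cC_i\subseteq\cS_i\times\cA_i\times\cS_{i+1}$, with indices read modulo~$m$.
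The elements of~$\cC_i$ are \emph{branches}.
A \emph{trajectory} is a family of states~$s_i$ and symbols~$a_i$, $i\in\Z_m$, with
$(s_i,a_i,s_{i+1})\in\cC_i$ for all~$i$.
The symbol sequences of the trajectories form the code~$\cC$ \emph{realized} by~$\cR$.
Two trellises are \emph{isomorphic} if there are linear isomorphisms between their state spaces that carry the
constraint codes of one onto those of the other, leaving the symbols fixed.

The interval $[j,k)$ has \emph{length} $k-j$ and \emph{inner times} $j+1,\ldots,k-1$.
For $0<k-j<m$, a \emph{$[j,k)$-path} from~$s_j$ to~$s_k$ is a sequence $(s_j,a_j,s_{j+1},\ldots,a_{k-1},s_k)$
with $(s_i,a_i,s_{i+1})\in\cC_i$ for $j\leq i<k$.
These paths form a vector space, and their pairs of \emph{end states} $(s_j,s_k)$ form a subspace
$\cT^{[j,k)}$ of $\cS_j\times\cS_k$.
A path or trajectory is \emph{unobservable} if all its symbols are zero.
The trellis is \emph{$[j,k)$-controllable} if $\cT^{[j,k)}=\cS_j\times\cS_k$, and \emph{$[j,k)$-observable} if
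both end states of every unobservable $[j,k)$-path are zero.
It is \emph{$\ell$-controllable}, or \emph{$\ell$-observable}, if it has the respective property on every
interval of length~$\ell$.

The \emph{dual trellis}~$\cR^\circ$ has the spaces $\hat{\cA}_i,\,\hat{\cS}_i$ and the constraint codes
\begin{equation}\label{e-dual}
  \cC_i^\circ=\{(\hat{s},\hat{a},\hat{s}')\mid \hat{s}(s)+\hat{a}(a)=\hat{s}'(s')
  \text{ for all }(s,a,s')\in\cC_i\}.
\end{equation}
This is~$\cC_i^\perp$ with the customary sign inversion built in.
We have $\cR^{\circ\circ}=\cR$, isomorphic trellises have isomorphic duals, and
\begin{equation}\label{e-dim}
  \dim\cC_i^\circ=\dim\cS_i+\dim\cA_i+\dim\cS_{i+1}-\dim\cC_i.
\end{equation}

A trellis is \emph{trim at time~$i$} if each state in~$\cS_i$ is the end of some branch and the start of some
branch, and \emph{trim} if this holds for all~$i$.
It is \emph{proper} if no nonzero branch has the form $(s,0,0)$ or $(0,0,s')$.
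Thus in a proper trellis an unobservable path with one zero state is identically zero.
A trellis is \emph{observable} if its only unobservable trajectory is zero, and \emph{controllable} if its dual
is observable.
A trellis with all four properties is called \emph{TPOC}.

The following facts are known; see~\cite{Fo01} for~(a), \cite[Thm.~5.1]{GLF12} for~(b),
and~\cite{GLW11,FGL13} for~(c).

\begin{lemma}\label{L-Dual}
Let $\cR$ be a trellis of length~$m$ that realizes~$\cC$, and let $0<k-j<m$.
\\
(a) $\cR^\circ$ realizes $\cC^\perp$.
\\
(b) $\cR$ is $[j,k)$-controllable if and only if $\cR^\circ$ is $[j,k)$-observable.
\\
(c) $\cR$ is trim if and only if $\cR^\circ$ is proper.
\end{lemma}
\begin{proof}
For a family~$b$ of arbitrary branches $(s_i,a_i,s'_{i+1})\in\cC_i$, put $\partial b=\sum_i(s'_{i+1}-s_i)$,
computed in the direct sum of the state spaces involved.

(a) Let~$i$ range over~$\Z_m$, so that $\ker\partial$ is the space of trajectories.
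Then $\hat{a}\in\cC^\perp$ if and only if the functional $b\mapsto\sum_i\hat{a}_i(a_i)$ vanishes on
$\ker\partial$, that is, equals $\hat{s}\circ\partial$ for some $\hat{s}=(\hat{s}_i)$.
By~\eqref{e-dual}, this equality says that $(\hat{a},\hat{s})$ is a trajectory of~$\cR^\circ$.

(b) Let~$i$ range over $[j,k)$.
Then $(x,y)\in\cT^{[j,k)}$ if and only if $y-x\in\im\partial$.
Hence~$\cR$ is $[j,k)$-controllable if and only if every functional $(\hat{s}_j,\ldots,\hat{s}_k)$ that vanishes
on $\im\partial$ has $\hat{s}_j=0$ and $\hat{s}_k=0$.
By~\eqref{e-dual}, these functionals are the state sequences of the unobservable $[j,k)$-paths of~$\cR^\circ$.

(c) We have $(\hat{s},0,0)\in\cC_i^\circ$ if and only if~$\hat{s}$ vanishes on the projection of~$\cC_i$
to~$\cS_i$, and likewise for $(0,0,\hat{s}')$ and~$\cS_{i+1}$.
\end{proof}

\begin{defi}[{\cite[Def.~2.1]{GLF12}}]\label{D-Red}
Let $[j,k)$ have length~$t$, where $1\leq t\leq m$.
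A \emph{$[j,k)$-reduction}, or \emph{$t$-reduction}, of~$\cR$ is a trellis~$\tilde{\cR}$ for the same code that
satisfies $\dim\tilde{\cS}_i\leq\dim\cS_i$ for all~$i$, and differs from~$\cR$ at most in
$\cC_j,\ldots,\cC_{k-1}$ and in the state spaces at the inner times.
It is \emph{strict} if $\dim\tilde{\cS}_i<\dim\cS_i$ for some~$i$, and \emph{conservative} if
$\dim\tilde{\cC}_i\leq\dim\cC_i$ for all~$i$.
If~$\cR$ has a $t$-reduction not isomorphic to itself, it is \emph{$t$-reducible}; otherwise it is
\emph{$t$-irreducible}.
\end{defi}

By Lemma~\ref{L-Dual}, the dual of a (strict) $t$-reduction of~$\cR$ is a (strict) $t$-reduction
of~$\cR^\circ$.
Moreover, $\cR$ is $t$-irreducible, or TPOC, if and only if $\cR^\circ$ is.
We will also need the familiar operation of \emph{trimming}; see~\cite{FGL13}.

\begin{lemma}\label{L-Trim}
A trellis that is not trim at time~$e$ has a strict and conservative $[e-1,e+1)$-reduction whose dual is also
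strict and conservative.
\end{lemma}
\begin{proof}
The states in~$\cS_e$ that have both an incoming and an outgoing branch lie in a hyperplane.
Restrict~$\cS_e$ to this hyperplane and discard the branches through the other states.
No trajectory is lost.
Each of $\cC_{e-1}$ and~$\cC_e$ is cut by one linear equation and loses at most one dimension, so
by~\eqref{e-dim} their duals do not grow.
\end{proof}

\section{Irreducible Intervals and Explicit Reductions}\label{S-Red}
In this section we cut the time axis into the intervals $[0,t)$ and $[t,m)$, where $1\leq t<m$ and
$\cS_m=\cS_0$.
Any other interval of length~$t$ can be moved to $[0,t)$ by a cyclic shift.
We begin with the sufficient condition for irreducibility; compare \cite[Thm.~6.1]{GLF12}.

\begin{theo}\label{T-Irr}
Let $\cR$ be trim, proper, $[t,m)$-observable and $[t,m)$-controllable.
Then every $[0,t)$-reduction~$\tilde{\cR}$ of~$\cR$ is isomorphic to~$\cR$.
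\end{theo}
\begin{proof}
Call a $[0,t)$-path~$p$ of~$\cR$ and a $[0,t)$-path~$\tilde{p}$ of~$\tilde{\cR}$ \emph{partners} if they have the
same symbols and the same end states.
We write $s_i$ and $\tilde{s}_i$ for their states.

\step{1} \emph{Every $[0,t)$-path of either trellis has a partner.}
Extend the path to a trajectory, using $[t,m)$-controllability, and take a trajectory of the other trellis with
the same symbols.
On $[t,m)$, where the trellises coincide, the two trajectories differ by an unobservable path.
By $[t,m)$-observability they have the same states at times~$0$ and~$t$.

\step{2} \emph{If $p,\,\tilde{p}$ are partners and $\tilde{s}_i=0$ at an inner time~$i$, then $s_i=0$.}
Follow~$\tilde{p}$ up to time~$i$, continue with zero branches, and let~$q$ be a partner of the resulting path.
On $[0,i)$ the path $p-q$ is unobservable and starts at zero.
On $[i,t)$ the path~$q$ is unobservable and ends at zero.
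As~$\cR$ is proper, both have the state zero at time~$i$, and hence so does~$p$.

\step{3}
For an inner time~$i$, let $\cV_i\subseteq\tilde{\cS}_i$ be the space of states that lie on $[0,t)$-paths
of~$\tilde{\cR}$.
The pairs of partners form a vector space, so by Steps~1 and~2 the rule $\tilde{s}_i\mapsto s_i$ defines a linear
map $\varphi_i:\cV_i\to\cS_i$.
It is onto because, by trimness, every state in~$\cS_i$ lies on a $[0,t)$-path.
Now $\dim\tilde{\cS}_i\leq\dim\cS_i$ forces $\cV_i=\tilde{\cS}_i$ and makes~$\varphi_i$ an isomorphism.
At all other times let~$\varphi_i$ be the identity.
By Step~1, these maps carry the $[0,t)$-paths of~$\tilde{\cR}$ onto those of~$\cR$.
In both trellises every state at an inner time lies on such a path, and therefore so does every branch at the
times $0,\ldots,t-1$.
Thus the maps carry each~$\tilde{\cC}_i$ onto~$\cC_i$.
\end{proof}

We now come to the construction of reductions.
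It does not require any of the TPOC properties.

\begin{theo}\label{T-Red}
Suppose that $\cR$ has an unobservable $[t,m)$-path~$u$ from $u_t\in\cS_t$ to $u_0\in\cS_0$, but no $[0,t)$-path
from~$u_0$ to~$u_t$.
Then~$\cR$ has a non-strict and conservative $t$-reduction~$\tilde{\cR}$ that is not trim, and one trimming
turns~$\tilde{\cR}$ into a strict and conservative $(t+1)$-reduction of~$\cR$.
The duals of both are reductions of~$\cR^\circ$ of the same respective types.
\end{theo}
\begin{proof}
Since $(u_0,u_t)\notin\cT^{[0,t)}$, there are functionals $\lambda_0\in\hat{\cS}_0$ and $\lambda_t\in\hat{\cS}_t$
such that
\[
  \lambda_0(x)=\lambda_t(y)\ \text{ for all }(x,y)\in\cT^{[0,t)},\qquad \lambda_0(u_0)\neq\lambda_t(u_t).
\]
Scale them by a common factor so that $\lambda_e(u_e)=1$ for some $e\in\{0,t\}$.
Define $\pi_i:\cS_i\to\cS_i$ by
\begin{equation}\label{e-pi}
  \pi_0(x)=x-\lambda_0(x)u_0,\qquad \pi_t(y)=y-\lambda_t(y)u_t,\qquad \pi_i=\mathrm{id}\ \text{ for }0<i<t,
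\end{equation}
and obtain $\tilde{\cR}$ from~$\cR$ by replacing each branch $(s,a,s')\in\cC_i$, $0\leq i<t$, with
$(\pi_i(s),a,\pi_{i+1}(s'))$.
States at inner times are untouched.
Hence the $[0,t)$-paths of~$\tilde{\cR}$ are exactly the paths~$\tilde{p}$ that arise from $[0,t)$-paths~$p$
of~$\cR$ by moving the end states according to
\begin{equation}\label{e-move}
  (x,y)\longmapsto(x,y)-\alpha\,(u_0,u_t),\qquad\text{where }\alpha=\lambda_0(x)=\lambda_t(y).
\end{equation}

\step{1} \emph{The code is unchanged.}
By~\eqref{e-move}, a $[t,m)$-path~$q$ completes~$p$ to a trajectory if and only if $q-\alpha u$
completes~$\tilde{p}$ to a trajectory.
The paths $q$ and $q-\alpha u$ have the same symbols.

\step{2} \emph{The dimensions are unchanged.}
Suppose that a branch is mapped to zero.
Its symbol and its states at inner times vanish, so it extends by zero branches to a $[0,t)$-path~$p$ with
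$\tilde{p}=0$.
By~\eqref{e-move} the end states of~$p$ are $\alpha(u_0,u_t)$.
Since $(u_0,u_t)\notin\cT^{[0,t)}$, we get $\alpha=0$, and the branch is zero.
Thus $\dim\tilde{\cC}_i=\dim\cC_i$ for all~$i$, and by~\eqref{e-dim} the same holds for the duals.

\step{3} \emph{$\tilde{\cR}$ is not trim at time~$e$.}
Indeed, $\pi_e(u_e)=0$ and $u_e\neq0$, so~$\pi_e$ is not onto.
Lemma~\ref{L-Trim} now yields the required reduction of~$\cR$, on $[-1,t)$ if $e=0$ and on $[0,t+1)$ if $e=t$.
\end{proof}

\begin{exa}
Let $\F=\F_2$, $m=3$, $\cS_0=\F^2$, $\cS_1=\cS_2=\F$ and
\[
  \cC_0=\{((x,y),x,y)\},\qquad \cC_1=\{(y,x+y,x)\},\qquad \cC_2=\{(x,y,(x,y))\},
\]
where $x,y$ range over~$\F$.
This trellis realizes the even-weight code and is a cyclic shift of the one in \cite[Ex.~4.5]{GLF12}.
Take $t=1$.
There is an unobservable $[1,3)$-path from $u_1=1$ to $u_0=(1,0)$, and no branch leads from~$u_0$ to~$u_1$.
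With $\lambda_0(x,y)=y$ and $\lambda_1(y)=y$ we have $e=1$, and~\eqref{e-pi} gives
$\tilde{\cC}_0=\{((x+y,y),x,0)\}$.
Trimming~$\cS_1$ to $\{0\}$ leaves a conventional trellis for the same code.
\end{exa}

\section{$t$-Irreducibility}\label{S-Main}
In this section we deduce the theorem of Gluesing-Luerssen and Forney.
Its hypothesis involves the following parameter.

\begin{defi}[{\cite[Def.~7.3]{GLF12}}]
The \emph{minimum span length} $\chi(\cC)$ is the least length of a circular interval that contains the support
of a nonzero word of~$\cC$.
We put $\chi(\{0\})=\infty$.
\end{defi}

\begin{theo}[{\cite[Thm.~7.4]{GLF12}}]\label{T-Main}
Let $\cR$ be a TPOC trellis of length~$m$ for the code~$\cC$, and let $1\leq t<m$ satisfy
$t<\min\{\chi(\cC),\chi(\cC^\perp)\}$.
Then these two conditions are equivalent:
\begin{itemize}
\item[(i)] $\cR$ (equivalently, $\cR^\circ$) is both $(m-t)$-observable and $(m-t)$-controllable;
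\item[(ii)] $\cR$ (equivalently, $\cR^\circ$) is $t$-irreducible.
\end{itemize}
Moreover:
\begin{itemize}
\item[(a)] If $\cR$ is $t$-reducible, then it has a non-strict and conservative $t$-reduction from which a strict
and conservative $(t+1)$-reduction is obtained by one trimming, applied to it or to its dual.
\item[(b)] If $t>1$ and $\cR$ is not $(m-t+1)$-observable or not $(m-t+1)$-controllable, then it has a strict and
conservative $t$-reduction.
\end{itemize}
The duals of the reductions in (a) and~(b) are reductions of~$\cR^\circ$ of the same types.
\end{theo}
\begin{proof}
By Lemma~\ref{L-Dual}, the hypotheses and all assertions are symmetric in $\cR$ and~$\cR^\circ$.
Theorem~\ref{T-Irr} gives (i)~$\Rightarrow$~(ii).

Let $1\leq r\leq t$, and suppose that~$\cR$ is not $(m-r)$-observable or not $(m-r)$-controllable.
After dualizing and shifting if necessary, we have an unobservable $[r,m)$-path~$u$ whose end states
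$u_r,\,u_0$ are not both zero.
A $[0,r)$-path from~$u_0$ to~$u_r$ would complete~$u$ to a nonzero trajectory.
Its codeword would be nonzero by observability and supported in $[0,r)$, contrary to $\chi(\cC)>t$.
Hence Theorem~\ref{T-Red} applies with~$r$ in place of~$t$.

If (i) fails, take $r=t$.
We obtain the reductions described in~(a).
The first of them is not trim, and therefore not isomorphic to~$\cR$.
This proves (ii)~$\Rightarrow$~(i), and also~(a), because a $t$-reducible trellis violates~(i).
Taking $r=t-1$ proves~(b).
\end{proof}

In~\cite{GLF12} the theorem is stated for $t>1$.
The case $t=1$ is a separate result there \cite[Thm.~7.1]{GLF12}, which needs no assumption on span lengths.

\section{Comparison to the Original Proof}\label{S-Comp}
In this section we describe what has been taken from earlier work and what has been removed.

Two ideas behind Theorem~\ref{T-Red} and its application are due to Gluesing-Luerssen and
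Forney~\cite{FGL13,GLF12a,GLF12}: multiples of an unobservable path can be subtracted without affecting the
codeword, and the span assumption keeps a long unobservable path from closing up.
The difference lies in the construction.
In \cite[Thm.~6.3, App.~B]{GLF12} one first passes to one of two auxiliary Conditions~A and~A$'$.
Then $t-1$ state spaces and~$t$ constraint codes are enlarged so as to make the trellis unobservable, a hyperplane
is selected by studying reachability in the enlarged trellis, and~$t$ state spaces are trimmed in succession while
the dimensions are tracked.
That theorem requires $t\geq2$, so the case $t=2$ of Theorem~\ref{T-Main}(b) needs a second construction
\cite[Lemma~6.2]{GLF12}, based on a characterization of branch-trimness and on the controllability test
of~\cite{FGL13}.
Formula~\eqref{e-pi} replaces both constructions.
It may be viewed as the net effect of an expansion and the subsequent trimmings, but it is verified from the end
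states alone.

In the proof of Theorem~\ref{T-Irr}, Step~1 is taken from the proof of \cite[Thm.~6.1]{GLF12}.
That proof also normalizes~$\tilde{\cR}$ to be trim and proper, and then invokes the minimality and uniqueness of
trim and proper cycle-free realizations \cite[Thm.~3]{FGL13}.
Steps~2 and~3 replace both by the classical splicing argument behind the state space theorem; see~\cite{FoTr93}.
A direct construction of the isomorphism for conservative $2$-reductions is sketched in \cite[Thm.~IV.4]{GLF12a},
and the passage from a map of paths to a map of states by way of zero states is used in \cite[Sec.~3.2]{CoBo15}.
The proof of Lemma~\ref{L-Dual} is a variant of the standard one \cite[Sec.~4.2]{Fo14}; up to sign, $\partial$ is
the syndrome former of \cite[Sec.~III-A]{Fo15}.

\begin{rem}
Conditions~A and~A$'$ are not needed for Theorem~\ref{T-Main}, but our construction adapts to them and so
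recovers \cite[Thm.~6.3]{GLF12} as well.
Let $2\leq t<m$, and let~$u$ be an unobservable $[t,m)$-path from~$u_t$ to~$u_0$.
In our indexing, Condition~A reads $(u_0,0)\notin\cT^{[0,t-1)}$, and Condition~A$'$ is its time reversal.
Under Condition~A, choose functionals with $\lambda_0(x)=\lambda_{t-1}(y)$ on $\cT^{[0,t-1)}$ and
$\lambda_0(u_0)=1$.
Modify~$\cC_0$ by~$\pi_0$ as before, and send $(s,a,s')\in\cC_{t-1}$ to $(s,a,s'-\lambda_{t-1}(s)u_t)$.
The end states $(x,y)$ of a $[0,t)$-path again move by $-\lambda_0(x)(u_0,u_t)$, so Steps~1 and~3 of the proof of
Theorem~\ref{T-Red} apply with $e=0$.
As for Step~2, the map on~$\cC_{t-1}$ is clearly injective, and the map on~$\cC_0$ is injective because
Condition~A excludes the branch $(u_0,0,0)$.
\end{rem}

\section{Conclusion}
We have given an elementary proof of the characterization of $t$-irreducible TPOC trellises, and of the
accompanying reductions, for~$t$ below the minimum span lengths of the code and its dual.
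The reductions are determined by one unobservable path and one separating functional.
The span assumption enters only once, to guarantee that the path does not lie on a trajectory.
Unobservable paths that do lie on trajectories are the subject of the open problem in \cite[Sec.~7]{GLF12}, which
we have not addressed.

\end{document}
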